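\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newenvironment{pr}[1]{\par\noindent{\bf #1:}}{\ Q.E.D.\par\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}}

\begin{document}

\title{\bf Infinitely divisible discretizations\\ of even analytic densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cauchy density remains infinitely divisible when it is restricted to $h\Z$ and normalized. We study the even, continuous, directly Riemann integrable densities on $\R^d$, analytic at the origin, whose restrictions to $h\Z^d$ are infinitely divisible for all small $h$. We prove that every such law is the convolution of $d$ hyperbolic secant laws, directed along a basis of $\Z^d$, with a symmetric infinitely divisible law. The directions and scales are determined by the radii of convergence of the density. Conversely, every convolution of this form is a weak limit of such laws, with the same directions and scales. It follows that these densities are never entire, and never spherically symmetric if $d\geq2$. We also obtain an extremal characterization of the Cauchy-Cacoullos family. On the line, a version without symmetry holds for exponentially decaying characteristic functions.
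\end{abstract}

\section{Introduction and summary}

Following a suggestion of Cacoullos, Papadatos \cite{Pap} studied the probability mass functions (p.m.f.'s)
\begin{equation}\label{cc}
\frac{\tanh(\lambda\pi)}{\pi}\,\frac{\lambda}{\lambda^2+k^2},\qquad k\in\Z,\quad\lambda>0,
\end{equation}
which he called the Cauchy-Cacoullos family. He computed their characteristic functions (ch.f.'s) and deduced that all of them are infinitely divisible (i.d.). The construction applies to other densities as well. If a random vector $X$ has density $f$ on $\R^d$, its discretization with mesh $h>0$ is given by
\begin{equation}\label{disc}
\Pr(X_h=k)=\frac{f(hk)}{\sum_{m\in\Z^d}f(hm)},\qquad k\in\Z^d.
\end{equation}
The standard Cauchy density yields (\ref{cc}) with $\lambda=1/h$. This leads to two questions.
\begin{itemize}
\item[(A)] Which analytic densities, in one or more dimensions, have i.d.\ discretizations for all small $h$?
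\item[(B)] What distinguishes the Cauchy density among them?
\end{itemize}

For even densities satisfying a mild summability condition (Definition \ref{def}), we answer (A) up to weak closure. Theorem \ref{main} shows that necessarily
\begin{equation}\label{fact}
X\stackrel{d}{=}\lambda_1S_1k_1+\cdots+\lambda_dS_dk_d+Y.
\end{equation}
Here $k_1,\ldots,k_d$ is a basis of the group $\Z^d$, the $\lambda_j$ are positive, each $S_j$ has the hyperbolic secant density $1/(2\cosh(\pi x/2))$, $Y$ is symmetric and i.d., and $S_1,\ldots,S_d,Y$ are independent. For $d=1$, the scale $\lambda_1$ is the radius of convergence of the Taylor series of $f$ at zero. No regularity of the L\'evy measure is assumed. Theorem \ref{conv} shows that every symmetric i.d.\ $Y$ occurs in the limit, so that no further weakly closed condition can be added. The answer to (B) is Corollary \ref{cauchy}: if infinitely many convolution powers of $f$ have the same property, then the $S_j$ may be replaced by standard Cauchy variables. Theorem \ref{asym} treats nonsymmetric densities on the line with exponentially decaying ch.f.

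The earlier results on (\ref{disc}) that we know of are sufficient conditions in one dimension. They are the P\'olya-type criterion used in \cite{Pap} (see \cite{KS}), and log-convexity on a half-line (see \cite{SvH}). The related problem for integer parts was examined by Bondesson, Kristiansen and Steutel \cite{BKS}. We are not aware of an earlier result of the form (\ref{fact}), even for $d=1$.

The geometric part of the proof, Theorem \ref{torus}, determines in particular all normed flat tori of negative type. Euclidean tori of dimension at least two are excluded by results of Hjorth, Kokkendorff and Markvorsen \cite{HKM} and Venet \cite{Ven}. See also \cite{Zhou} on flat tori, and \cite{WCX} on $\ell_1$-embeddings of toroidal grids. Testing negative type on antipodal pairs is an idea of Morozova and Chentsov \cite{MC}, developed in \cite{Ven}; Lemma \ref{half} is its Fourier form.

\section{Lattice divisible densities}

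\begin{defi}\label{def}\rm
A probability density $f$ on $\R^d$ is {\it admissible} if it is continuous and $\sum_{k\in\Z^d}\sup_{k+[0,1]^d}f<\infty$. It is {\it lattice divisible} (l.d.) if it is admissible and $X_h$ is i.d.\ for all sufficiently small $h$.
\end{defi}

Throughout, $\phi$ denotes the ch.f.\ of $X$. If $f$ is real analytic near the origin, $\Pi(f)$ denotes the set of $y\in\R^d$ for which the Taylor series of $s\mapsto f(sy)$ at $s=0$ has radius of convergence greater than one. Our main result is the following.

\begin{theo}\label{main}
Let $f$ be an even l.d.\ density on $\R^d$, real analytic near the origin. Then there exist a basis $k_1,\ldots,k_d$ of $\Z^d$ and $\lambda_1,\ldots,\lambda_d\in(0,\infty)$ with the following properties.

\noindent{\rm (i)} As $|t|\to\infty$, $-\log\phi(t)=\sum_j\lambda_j|k_j\cdot t|+o(|t|)$. Moreover,
\begin{equation}\label{box}
\Pi(f)=\Big\{\sum_jy_jk_j:\ |y_j|<\lambda_j,\ j=1,\ldots,d\Big\}.
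\end{equation}
{\rm (ii)} The representation {\rm (\ref{fact})} holds.
\end{theo}

Part (i) is proved in Section \ref{s3} and part (ii) in Section \ref{s4}. We first collect some facts.

An {\it exponent} is a continuous function $\psi$ with $\psi(0)=0$ for which $e^{-\psi}$ is an i.d.\ ch.f. A continuous pointwise limit of exponents is an exponent, and the L\'evy-Khintchine representation is unique; see \cite{Sato}. A real exponent has the form
\[
\psi(t)=Q(t)+\int(1-\cos(t\cdot x))\,\nu(dx),
\]
where $Q$ is a nonnegative quadratic form and $\nu$ is a symmetric L\'evy measure. Hence $\sqrt\psi$ is subadditive and $\psi(t)=O(1+|t|^2)$. The hyperbolic secant law is i.d., with variance one, ch.f.\ $1/\cosh t$ and L\'evy density $1/(2x\sinh(\pi x/2))$; see \cite{PY}.

For admissible $f$, convergence of Riemann sums gives $hX_h\stackrel{d}{\to}X$ as $h\to0$. Thus an l.d.\ density is i.d., and we write $\phi=e^{-\psi}$.

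\begin{lem}\label{low}
Under the assumptions of Theorem {\rm\ref{main}}, $\psi$ is real and $\psi(t)\geq a|t|-C$ for some constants $a,C>0$.
\end{lem}
\begin{pr}{Proof}
Since $f$ is even and i.d., $\phi>0$. Since $f$ is also bounded, $\phi$ is integrable, and $f/f(0)$ is the ch.f.\ of the density proportional to $\phi$. A law on the line whose ch.f.\ is analytic at zero has exponential moments \cite[Ch.\ 7]{Luk}. Applying this to each coordinate, we get $\int e^{2a|t|}\phi(t)dt<\infty$ for some $a>0$. Now $\phi(t+s)\geq\phi(t)^2\phi(s)^2$, by subadditivity of $\sqrt\psi$. Multiplying by $e^{2a|t+s|}$ and integrating over $|s|\leq1$ shows that $e^{2a|t|}\phi(t)^2$ is bounded.
\end{pr}

Put $L=\pi/h$. When $\phi$ decays exponentially, the continuous periodic function
\[
P_L(t)=\sum_{m\in\Z^d}\phi(t+2Lm)
\]
has the summable Fourier coefficients $h^df(hk)$. Therefore the ch.f.\ of $hX_h$ is $\Phi_L=P_L/P_L(0)$. As $L\to\infty$, $P_L(0)\to1$ and $\Phi_L\to\phi$. If $f$ is l.d., then $\Psi_L=-\log|\Phi_L|$ is a real exponent with periods $2L\Z^d$, for all large $L$.

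\begin{lem}\label{half}
A real exponent $\Psi$ with periods $2L\Z^d$ has the form
\[
\Psi(t)=\sum_{k\in\Z^d\setminus\{0\}}\ell_k\big(1-\cos(\pi k\cdot t/L)\big),
\]
with summable $\ell_k=\ell_{-k}\geq0$. For every $v\in\Z^d$,
\begin{equation}\label{even}
\Psi(t)+\Psi(t+Lv)-\Psi(Lv)=2\sum_{k\cdot v\ \mathrm{even}}\ell_k\big(1-\cos(\pi k\cdot t/L)\big).
\end{equation}
In particular, the left side is an exponent, and
\begin{equation}\label{sub}
\Psi(Lv)\leq\Psi(sv)+\Psi((L-s)v),\qquad s\in\R.
\end{equation}
\end{lem}
\begin{pr}{Proof}
Since $\Psi$ vanishes on $2L\Z^d$, its quadratic part is zero and its L\'evy measure is carried by $(\pi/L)\Z^d$. Translation by $Lv$ multiplies the $k$th cosine by $(-1)^{k\cdot v}$, which gives (\ref{even}). Taking $t=-sv$ gives (\ref{sub}).
\end{pr}

\section{The decay of the characteristic function}\label{s3}

The following theorem will be applied to the limit points of $\psi(Rt)/R$ as $R\to\infty$. These are not known in advance to be homogeneous or convex.

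\begin{theo}\label{torus}
Let $N$ be even and continuous on $\R^d$, with $a|t|\leq N(t)\leq A|t|$ for some $a,A>0$. Suppose that, for every $L>0$, the function
\[
D_L(t)=\min_{m\in\Z^d}N(t+2Lm)
\]
is an exponent, and that
\begin{equation}\label{dbl}
D_{2L}(2Lv)=2D_L(Lv),\qquad v\in\Z^d,\ L>0.
\end{equation}
Then $N(t)=\sum_j\lambda_j|k_j\cdot t|$ for a basis $k_1,\ldots,k_d$ of $\Z^d$ and positive $\lambda_j$.
\end{theo}
\begin{pr}{Proof}
A {\it class} will mean a coset of $2\Z^d$ in $\Z^d$. Note that $D_L(t)=N(t)$ for $|t|\leq aL/A$.

\step{Step 1: the minimum over a class is linear.}
Fix a nonzero class $\xi$ and put $M(s)=\min_{v\in\xi}N(sv)$. Then $M(s)=D_s(sv)$ for every $v\in\xi$. All minimizers satisfy $|v|\leq A\sqrt d/a$, so only finitely many vectors compete, and $M$ is continuous. By (\ref{dbl}), $M(s)/s$ attains a minimum $c_\xi>0$, on a closed subset $Z$ of $(0,\infty)$ with $2Z=Z$. By (\ref{sub}),
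\[
M(s+s')\leq N(sv)+N(s'v),\qquad v\in\xi,\quad s,s'>0.
\]
Thus, if two points of $Z$ have a common minimizer, their sum is in $Z$.

Let $s\in Z$. Infinitely many of the points $2^ns$, $n\geq0$, have a common minimizer. Hence $s(1+2^{-p})\in Z$ for arbitrarily large $p$, so every point of $Z$ is a limit of larger points of $Z$. If some $x>s$ were outside $Z$, the largest point of $Z\cap[s,x]$ would contradict this. Since $2Z=Z$, we conclude that $Z=(0,\infty)$, that is, $M(s)=c_\xi s$.

For $v\in\xi$, put $I_v=\{s>0:N(sv)=c_\xi s\}$. Finitely many of these closed sets are nonempty, and they cover $(0,\infty)$. Therefore the union of their interiors is dense.

\step{Step 2: a parity restriction.}
Let $\ell_k(L)$ be the coefficients of $D_L$ in Lemma \ref{half}, and let $K_L=\{k:\ell_k(L)>0\}$. Since $-\ell_k(L)$ is a Fourier coefficient of $D_L$, it is continuous in $L$.

Suppose that $L/2$ is interior to $I_v$. For $s$ near $L/2$,
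\[
D_L(sv)+D_L((L-s)v)-D_L(Lv)\leq c_\xi s+c_\xi(L-s)-c_\xi L=0.
\]
So every term on the right of (\ref{even}) vanishes at $t=-sv$, for an interval of values of $s$. It follows that
\begin{equation}\label{par}
k\cdot v\ \mbox{ is odd or zero, for all } k\in K_L.
\end{equation}
By continuity of the $\ell_k$, this still holds when $L/2$ is in the closure of the interior of $I_v$. Thus, for every $L$, every nonzero class contains a vector satisfying (\ref{par}).

Let $J\subset K_L$ have rank $p$ modulo 2. There are $d-p$ independent classes orthogonal to $J$ modulo 2. Choose representatives that satisfy (\ref{par}). They are orthogonal to $J$ in $\R^d$, and independence modulo 2 implies independence over $\R$. Hence $J$ has rank $p$ over $\R$ as well. In particular, $K_L$ does not meet $2\Z^d$, and its elements in any one class lie on one line through the origin.

\step{Step 3: the lines do not depend on $L$.}
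For a nonzero class $\eta$, put $p_\eta(L)=\sum_{k\in\eta}\ell_k(L)$. For every class $\xi$, with $c_0=0$,
\[
c_\xi L=\sum_{\eta\neq0}p_\eta(L)\big(1-(-1)^{\eta\cdot\xi}\big).
\]
The characters of $(\Z/2\Z)^d$ are linearly independent, so $p_\eta(L)/L$ is constant. Thus the same classes meet $K_L$ for all $L$. The line belonging to such a class is locally constant in $L$, because $\ell_k(L)>0$ is an open condition. Hence it is constant.

Let $k_1,\ldots,k_r$ be primitive integer vectors spanning these lines. Every element of $K_L$ is an odd multiple of some $k_j$, so
\begin{equation}\label{ridge}
D_L(t)=\sum_{j=1}^rG_j(k_j\cdot t),\qquad G_j(x+L)=G_j(L)-G_j(x).
\end{equation}
Here the functions $G_j$ depend on $L$, are even and nonnegative, and vanish at zero. By Step 2:
\begin{itemize}
\item[(a)] if $I_v$ has an interior point, then every $k_j\cdot v$ is odd or zero;
\item[(b)] every subset of $\{k_1,\ldots,k_r\}$ has the same rank over $\R$ as modulo 2.
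\end{itemize}
If $k_j\cdot t\in2L\Z$ for all $j$, then $D_L(t)=0$, and so $t\in2L\Z^d$. By duality, the $k_j$ generate the group $\Z^d$.

\step{Step 4: edges.}
Call a primitive $v\in\Z^d$ an {\it edge} if it is orthogonal to $d-1$ independent vectors $k_j$. Let $\xi$ be its class, and suppose that $w\in\xi$ and that $I_w$ has an interior point. By (a), $w$ is orthogonal to the same $d-1$ vectors, so $w=qv$ for an integer $q$. For $s\in I_w$ we get $c_\xi s=N(|q|sv)\geq c_\xi|q|s$, whence $w=\pm v$. So $I_w$ is nowhere dense for all other $w\in\xi$. Consequently $I_v=(0,\infty)$, that is,
\begin{equation}\label{edge}
N(sv)=c_\xi|s|,\qquad s\in\R.
\end{equation}
Moreover, some $L>0$ lies in no $I_w$ with $w\in\xi\setminus\{\pm v\}$. For this $L$ and all small $t$,
\begin{equation}\label{two}
D_L(Lv+t)=\min\{N(Lv+t),\,N(Lv-t)\}.
\end{equation}

\step{Step 5: $r=d$.}
Suppose that $r>d$, and let $k_1,\ldots,k_d$ be independent. The vector $k_{d+1}$ is parallel to none of them, so we may assume that its expansion involves both $k_1$ and $k_2$. Let $W$ be the plane orthogonal to $k_3,\ldots,k_d$, and regard the $k_j$ as linear forms on $W$. The forms $k_1,k_2,k_{d+1}$ are pairwise independent there.

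Consider the quotient of $(\Z/2\Z)^d$ by the span of $k_3,\ldots,k_d$. By (b), it has three nonzero elements; $k_j$ vanishes on $W$ exactly when its image is zero; and two nonvanishing forms are proportional on $W$ exactly when their images agree. Hence there are pairwise independent forms $z_1,z_2,z_3$ on $W$, which we scale so that $z_1+z_2+z_3=0$, such that each $k_j$ is a multiple of one of them. Grouping the terms of (\ref{ridge}) gives
\[
D_L=g_1(z_1)+g_2(z_2)+g_3(z_3)\quad\mbox{on } W,
\]
where the $g_l$ are even and nonnegative, and vanish at zero.

Each line $\{z_l=0\}$ in $W$ is spanned by an edge. By (\ref{edge}), each of $g_1+g_2$, $g_1+g_3$ and $g_2+g_3$ is therefore a multiple of $|x|$ for $|x|\leq\epsilon L$. The multiples and $\epsilon>0$ do not depend on $L$. Solving these three equations gives $g_l(x)=\alpha_l|x|$ on that interval, with constants $\alpha_l\geq0$. Letting $L\to\infty$, we obtain $N=\sum_l\alpha_l|z_l|$ on $W$. Since $N(t)\geq a|t|$, at least two of the $\alpha_l$ are positive, say $\alpha_1$ and $\alpha_2$.

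Let $v\in W$ be the edge with $z_3(v)=0$ and $z_1(v)=-z_2(v)>0$, and let $\xi$ be its class. By (a), $k_j\cdot v$ is odd for the terms in $g_1$ and $g_2$; it is zero for the others. For small $t\in W$, writing $z_l=z_l(t)$, we thus have
\begin{align*}
D_L(Lv+t)&=c_\xi L-\alpha_1|z_1|-\alpha_2|z_2|+\alpha_3|z_3|,\\
N(Lv\pm t)&=c_\xi L\pm(\alpha_1z_1-\alpha_2z_2)+\alpha_3|z_3|.
\end{align*}
Now (\ref{two}) gives $|\alpha_1z_1-\alpha_2z_2|=\alpha_1|z_1|+\alpha_2|z_2|$, which is false for $z_1,z_2>0$.

\step{Step 6: conclusion.}
We have shown that $k_1,\ldots,k_d$ is a basis of $\Z^d$. The vectors $v_j$ of the dual basis are edges; let $\xi_j$ be their classes. By (\ref{ridge}), $D_L(\sum s_jv_j)=\sum D_L(s_jv_j)$. Letting $L\to\infty$ and using (\ref{edge}), we obtain the assertion with $\lambda_j=c_{\xi_j}$.
\end{pr}

A translation invariant metric on a torus is of negative type when the distance from zero is an exponent. This holds for the circle, whose distance function has nonpositive Fourier coefficients at all nonzero frequencies. If $N$ is a norm, then $D_L(t)=LD_1(t/L)$ and (\ref{dbl}) is automatic. Hence:

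\begin{cor}
The metric induced on $\R^d/\Z^d$ by a norm is of negative type if and only if the norm is $\sum_j\lambda_j|k_j\cdot t|$, for a basis $k_1,\ldots,k_d$ of $\Z^d$ and positive $\lambda_j$.
\end{cor}

\begin{pr}{Proof of Theorem \ref{main}(i)}
Put $\delta_L(t)=\min_m\psi(t+2Lm)$, so that $e^{-\delta_L(t)}$ is the largest term of $P_L(t)$. We have $\delta_L=O(L^2)$ uniformly. By Lemma \ref{low}, if $C'$ is a large constant, the terms with $|t+2Lm|>C'L^2$ sum to at most $e^{-\delta_L(t)}$. There are $O(L^d)$ other terms. Thus, uniformly in $t$,
\begin{equation}\label{trop}
\Psi_L(t)=\delta_L(t)+O(\log L),\qquad L\to\infty.
\end{equation}
For a nonzero class $\xi$, let $\mu_\xi(L)=\min_{v\in\xi}\psi(Lv)$. By (\ref{sub}), $\Psi_{2L}(2Lv)\leq2\Psi_{2L}(Lv)$, and (\ref{trop}) yields
\[
\mu_\xi(2L)\leq2\mu_\xi(L)+O(\log L).
\]
Hence $2^{-n}\mu_\xi(2^nL)$ decreases in $n$, up to summable errors. It follows that $\mu_\xi(L)=O(L)$, and that the limit $M_\xi(L)=\lim_n2^{-n}\mu_\xi(2^nL)$ exists for every $L>0$. Clearly $M_\xi(2L)=2M_\xi(L)$.

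By Lemma \ref{low}, the vectors attaining $\mu_\xi(L)$ remain in a finite set as $L\to\infty$. For each large $L$, choose such vectors $w_1,\ldots,w_d$ in the classes of the coordinate vectors $e_1,\ldots,e_d$. Their determinant is odd, hence nonzero. So there is an integer $q\geq1$, independent of $L$, such that each $qe_j$ is a sum of a bounded number of vectors $\pm w_l$. Subadditivity of $\sqrt\psi$ gives $\psi(qLe_j)=O(L)$, and then $\psi(t)\leq A(1+|t|)$ for some $A$.

The functions $\psi_R(t)=\psi(Rt)/R$ therefore satisfy
\[
\big|\sqrt{\psi_R(t)}-\sqrt{\psi_R(s)}\big|^2\leq A(R^{-1}+|t-s|).
\]
By the Arzel\`a-Ascoli theorem, every sequence $R_n\to\infty$ has a subsequence along which they converge locally uniformly. Let $N$ be such a limit. It is even and continuous, and $a|t|\leq N(t)\leq A|t|$. By (\ref{trop}) and Lemma \ref{low}, the corresponding $D_L(t)$ equals $\lim_n\Psi_{R_nL}(R_nt)/R_n$, so it is an exponent.

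Passing to a further subsequence, write $R_n=2^{j_n}u_n$, with integers $j_n$ and $u_n\to u\in[1,2]$. Then $\psi_{2^{j_n}u}\to N$ too, and so
\[
\min_{v\in\xi}N(Lv)=M_\xi(uL)/u.
\]
Thus (\ref{dbl}) holds and Theorem \ref{torus} applies. The last display also gives $M_\xi(L)=c_\xi L$, so the numbers $c_\xi$ are the same for all limits $N$. In Step 6 we had $\lambda_j=c_{\xi_j}$, and the $v_j$, being minimizers, satisfy $|v_j|\leq A\sqrt d/a$. Hence there are only finitely many limits $N$. But the limit set of the continuous, relatively compact path $(\psi_R)_{R\geq1}$ is connected. So it is a single point, which proves the asymptotic formula.

Finally, $f(sy)=(2\pi)^{-d}\int\cos(sy\cdot t)\phi(t)dt$. Its Taylor series converges absolutely at $s>0$ exactly when $\int\cosh(sy\cdot t)\phi(t)dt<\infty$. For $y=\sum y_jk_j$, this holds if $s|y_j|<\lambda_j$ for all $j$, and fails if $s|y_j|>\lambda_j$ for some $j$. This proves (\ref{box}).
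\end{pr}

\section{The hyperbolic secant factor}\label{s4}

Near a suitable half-period, two terms of $P_L$ dominate, and their sum behaves like a hyperbolic cosine. To make this precise we need information on the increments of $\psi$.

Let $\psi$ be any exponent, possibly complex, with L\'evy measure $\nu$ and no Gaussian part. Put $\kappa(t,x)=1-e^{it\cdot x}+i\sum_jt_j\sin x_j$. Then $|\kappa(t,x)|\leq C_t\min(1,|x|^2)$, and $\psi(t)=-i\gamma\cdot t+\int\kappa(t,x)\nu(dx)$ for some $\gamma\in\R^d$. Let $b_L$ be the vector with coordinates $\frac12[\psi(Le_1+e_j)-\psi(Le_1-e_j)]$. Direct substitution gives
\begin{align}
\psi(Le_1+t)-\psi(Le_1)-b_L\cdot t&=\int e^{iLx_1}\kappa(t,x)\,\nu(dx),\label{inc}\\
\beta(L):=\re(b_L\cdot e_1)&=\int\sin(Lx_1)\sin x_1\,\nu(dx).\label{beta}
\end{align}
For fixed $t$, the right side of (\ref{inc}) is bounded in $L$. Let $H$ be the union of the hyperplanes $\{x_1=y\}$ of positive $\nu$-measure; there are at most countably many. Put $\chi(t)=\int_H\kappa(t,x)\nu(dx)$.

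\begin{lem}\label{sel}
Suppose that $\re\psi(Le_1)/L\to\lambda$ as $L\to\infty$, and that $\beta$ is bounded. Then there is a sequence $L_n\to\infty$ such that $\liminf\beta(L_n)\geq\lambda$ and, for every $t$,
\[
\psi(L_ne_1+t)-\psi(L_ne_1)-b_{L_n}\cdot t\to\chi(t).
\]
\end{lem}
\begin{pr}{Proof}
Write $\langle u\rangle=\lim_{R\to\infty}R^{-1}\int_0^Ru(L)dL$. By the definition of $b_L$, the integral of $\beta$ telescopes, and $\langle\beta\rangle=\lambda$. For fixed $y\neq0$,
\[
\frac1R\int_0^R\cos(Ly)\sin(Ls)\,dL=\frac{1-\cos R(s+y)}{2R(s+y)}+\frac{1-\cos R(s-y)}{2R(s-y)}.
\]
This tends to zero for every $s$, and its modulus is at most one. It vanishes at $s=0$, and its derivative in $s$ is bounded on $|s|\leq|y|/2$, uniformly in $R\geq1$. It is therefore dominated by $C_y\min(1,|s|)$. By (\ref{beta}) and dominated convergence, $\langle\beta(L)\cos(Ly)\rangle=0$.

Let $y_1,y_2,\ldots$ be a sequence that includes the levels of all hyperplanes in $H$, and put
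\[
\omega_n(L)=\prod_{l\leq n}\big(n^{-1}-|1-e^{iLy_l}|\big)_+ .
\]
This is a continuous function of $\cos(Ly_1),\ldots,\cos(Ly_n)$, hence a uniform limit of finite linear combinations of cosines. Thus $\langle\omega_n\beta\rangle=\lambda\langle\omega_n\rangle$. Also $\langle\omega_n\rangle>0$, because $\omega_n$ is almost periodic, nonnegative and not identically zero \cite[Ch.\ VI]{Kat}.

Let $\sigma$ be the restriction of $\min(1,|x|^2)\nu(dx)$ to the complement of $H$, and let $g_1,g_2,\ldots$ be dense in $L^1(\sigma)$. Put
\[
q_n(L)=\sum_{l\leq n}\Big|\int e^{iLx_1}g_l\,d\sigma\Big|^2.
\]
By Wiener's theorem, the Fourier transform of a finite nonatomic measure on $\R$ has mean square zero \cite[Ch.\ VI]{Kat}. So $\langle q_n\rangle=0$, and
\[
\big\langle\omega_n\,(\beta-\lambda+n^{-1}-nq_n)\big\rangle=\langle\omega_n\rangle/n>0.
\]
Hence there is $L_n>n$ with $\omega_n(L_n)>0$ and $\beta(L_n)>\lambda-n^{-1}+nq_n(L_n)$.

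The first inequality gives $e^{iL_nx_1}\to1$ on $H$. The second gives $\liminf\beta(L_n)\geq\lambda$ and, since $\beta$ is bounded, $q_n(L_n)\to0$. Thus $\int e^{iL_nx_1}g\,d\sigma\to0$ for every $g\in L^1(\sigma)$. The result now follows from (\ref{inc}).
\end{pr}

\begin{pr}{Proof of Theorem \ref{main}(ii)}
The assumptions are invariant under automorphisms of $\Z^d$, so we may take $k_j=e_j$. By part (i), $\psi$ has no Gaussian part. Part (i) also shows that, for fixed $t$, the terms $\phi(\pm Le_1+t)$ of $P_L(Le_1+t)$ are exponentially larger than the sum of all the others. Hence, as $L\to\infty$,
\begin{align*}
E_L(t)&:=\Psi_L(t)+\Psi_L(Le_1+t)-\Psi_L(Le_1)\\
&=\psi(t)-\log\frac{\phi(Le_1+t)+\phi(Le_1-t)}{2\phi(Le_1)}+o(1).
\end{align*}
By Lemma \ref{half}, $E_L$ is a real exponent, so $E_L\geq0$. By (\ref{inc}), $E_L(t)=-|b_L\cdot t|+O(1)$. Thus the real vector $b_L$ is bounded, and Lemma \ref{sel} applies. Along a subsequence, $b_{L_n}\to b$ with $b\cdot e_1\geq\lambda_1$. Since $\nu$ is symmetric, $\chi$ is real and even, and we find that
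\[
\lim_nE_{L_n}(t)=\psi(t)+\chi(t)-\log\cosh(b\cdot t)
\]
is an exponent.

Let $\nu_b$ be the L\'evy measure of $S_1b$. Uniqueness of the L\'evy-Khintchine representation gives $\nu_b\leq\nu+\nu|_H$. The line $\R b$ meets $H$ in a countable set, and $\nu_b$ has no atoms. So $\nu_b(H)=0$, and hence $\nu_b\leq\nu$.

It follows that $\psi(t)-\log\cosh(b\cdot t)$ is an exponent. Replace $t$ by $Rt$, divide by $R$ and let $R\to\infty$. We find that $\sum_j\lambda_j|t_j|-|b\cdot t|$ is an exponent. The L\'evy measure of the first sum is carried by the coordinate axes, so $b$ is a multiple of $e_1$. Nonnegativity at $t=e_1$ then gives $b=\lambda_1e_1$.

In the same way, $\nu_{\lambda_je_j}\leq\nu$ for every $j$. These measures are mutually singular, so $\nu-\sum_j\nu_{\lambda_je_j}$ is a symmetric L\'evy measure. It defines $Y$.
\end{pr}

On the line, symmetry can be dispensed with. For $|\theta|<\pi/2$, let $S^\theta$ have the density $e^{\theta x}\cos\theta/(2\cosh(\pi x/2))$. As an exponential tilt of the hyperbolic secant law, it is i.d., with ch.f.\ $\cos\theta/\cosh(t-i\theta)$ and L\'evy density $e^{\theta x}/(2x\sinh(\pi x/2))$.

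\begin{theo}\label{asym}
Let $f$ be an l.d.\ density on $\R$ with $|\phi(t)|=O(e^{-a|t|})$ for some $a>0$. Then $-\log|\phi(t)|\sim\lambda|t|$ as $|t|\to\infty$, for some $\lambda\in(0,\infty)$. Moreover, $X\stackrel{d}{=}\lambda S^\theta+Y$ for some $|\theta|<\pi/2$ and some i.d.\ $Y$ independent of $S^\theta$.
\end{theo}
\begin{pr}{Proof}
Put $\rho=\re\psi$ and $\lambda=\liminf_{s\to\infty}\rho(s)/s\geq a$. For large $L=s+s'$, (\ref{sub}) reads
\begin{equation}\label{mult}
|P_L(s)P_L(s')|\leq P_L(0)\,|P_L(L)|.
\end{equation}
Since $P_L(L)=2\re P_{2L}(L)$, we get $0<|P_L(L)|^2\leq8|P_{2L}(2L)|$ for large $L$. Thus $|P_L(L)|$ decays at most exponentially along a sequence $L=2^nL_0$, and so $\lambda<\infty$.

Suppose that $s,s'$ are large, that $1/2\leq s/s'\leq2$, and that $\rho(s)/s$ and $\rho(s')/s'$ are at most $5\lambda/4$. For $L=s+s'$ and $m\neq0$ we have $|s+2Lm|\geq2s$. Hence
\[
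P_L(s)=\phi(s)+O(e^{-3\lambda s/2})=(1+o(1))\phi(s),
\]
and similarly for $s'$. Also $|P_L(L)|\leq2|\phi(L)|+O(e^{-2\lambda L})$. Therefore (\ref{mult}) gives $\rho(s+s')\leq\rho(s)+\rho(s')+1$.

We now argue as in Fekete's lemma. Given $0<\epsilon<\lambda/4$, choose a large $s$ with $\rho(s)+1\leq(\lambda+\epsilon)s$. Induction on $n=\lfloor n/2\rfloor+\lceil n/2\rceil$ gives $\rho(ns)+1\leq(\lambda+\epsilon)ns$ for all $n\geq1$. Since $\sqrt\rho$ is subadditive and $\epsilon$ is arbitrary, $\rho(t)\sim\lambda|t|$. In particular, there is no Gaussian part.

An i.d.\ law on $\Z$ is an integer translate of a compound Poisson law with integer jumps. The computation in Lemma \ref{half} therefore shows that
\[
F_L(t)=\Phi_L(t)P_L(L+t)/P_L(L)
\]
is an i.d.\ ch.f. For fixed $t$,
\[
P_L(L+t)=\phi(L+t)+\overline{\phi(L-t)}+o(|\phi(L)|).
\]
Since $|F_L(1)|\leq1$, we have $P_L(L+1)=O(|\phi(L)|)$. By (\ref{inc}), its two main terms have moduli $|\phi(L)|e^{\mp\beta(L)+O(1)}$. Hence $\beta$ is bounded.

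Take $L_n$ from Lemma \ref{sel}, and let $\tau_n$ be the imaginary part of $b_{L_n}$. Along a subsequence, $\beta(L_n)\to\beta_0\geq\lambda$ and $\phi(L_n)/|\phi(L_n)|\to e^{i\theta}$. As $\overline{\chi(-t)}=\chi(t)$, we obtain
\[
e^{i\tau_nt}P_{L_n}(L_n+t)/|\phi(L_n)|\to2e^{-\chi(t)}\cosh(\beta_0t-i\theta).
\]
The limit is nonzero at $t=1$, so $|F_{L_n}(1)|\leq1$ forces $\cos\theta\neq0$. Therefore
\[
\lim_ne^{i\tau_nt}F_{L_n}(t)=\phi(t)e^{-\chi(t)}\cosh(\beta_0t-i\theta)/\cos\theta
\]
is an i.d.\ ch.f. It is unchanged if $\pi$ is added to $\theta$, so we may take $|\theta|<\pi/2$. Since $H$ is countable, $\nu$ dominates the L\'evy measure of $\beta_0S^\theta$, as in the previous proof. Thus $X\stackrel{d}{=}\beta_0S^\theta+Y$ with $Y$ i.d. Comparing the decay of the ch.f.'s gives $\beta_0=\lambda$.
\end{pr}

\section{The converse and some distributional consequences}

The representation (\ref{fact}) does not by itself imply lattice divisibility, since a nondegenerate normal $Y$ produces an entire density. It does, however, describe the weak closure exactly.

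\begin{theo}\label{conv}
Fix a basis $k_1,\ldots,k_d$ of $\Z^d$ and positive $\lambda_1,\ldots,\lambda_d$.

\noindent{\rm (i)} The discretizations of $\sum_j\lambda_jS_jk_j$ are i.d.\ for all $h>0$.

\noindent{\rm (ii)} Consider the laws with an even, real analytic, l.d.\ density satisfying {\rm(\ref{box})}. Their weak closure is the set of all laws {\rm(\ref{fact})} with $Y$ symmetric and i.d.
\end{theo}
\begin{pr}{Proof}
We may take $k_j=e_j$.

(i) By independence, it suffices to treat $d=1$, where the assertion amounts to a classical identity. Let $c>0$ and $q=e^{-c}$. Jacobi's series and product for the function dn \cite[Ch.\ XXII]{WW} give
\[
\sum_{k\in\Z}\frac{e^{iks}}{\cosh(ck)}=C(q)\prod_{n\geq1}\frac{1+2q^{2n-1}\cos s+q^{4n-2}}{1-2q^{2n-1}\cos s+q^{4n-2}}.
\]
The logarithm of the product is $\sum\cos(ks)/(k\sinh(ck))$, summed over all odd $k\in\Z$. These coefficients are positive.

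(ii) Put $\phi^0(t)=\prod_j1/\cosh(\lambda_jt_j)$. The laws (\ref{fact}) are those for which $\phi/\phi^0$ is a real i.d.\ ch.f., so they form a weakly closed set. Theorem \ref{main} therefore gives one inclusion.

For the other, suppose that $Y$ is compound Poisson, with an even continuous L\'evy density $r$ such that $(1+|x|)^{d+1}r(x)$ lies between two positive constants and the Fourier transform $g=\widehat r$ has compact support. Such laws are weakly dense among the symmetric i.d.\ laws. Indeed, it suffices to approximate a finite symmetric L\'evy measure $\mu$ with compact support. For this, convolve $\mu+\epsilon(1+|x|)^{-d-1}dx$ with $\epsilon^{-d}K(x/\epsilon)$, where $K$ is an even Schwartz probability density with compactly supported Fourier transform.

For such $Y$ we have $\phi=\phi^0e^{g-g(0)}$. The corresponding density is even, and it is admissible, being the convolution of an admissible density with a probability law. Since $g$ is bounded, it is analytic and satisfies (\ref{box}). It remains to show that it is l.d.

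Let $P_L^0$ be the periodization of $\phi^0$. Let $\zeta$ be an even, smooth, compactly supported function equal to one on the support of $g$, and put $\epsilon_L=\zeta\,(1-\phi^0/P_L^0)$. For large $L$, on $[-L,L]^d$,
\[
e^{g(0)}P_L=P^0_L+\phi^0(e^g-1)=P^0_L\,e^{g+u_L},\qquad u_L=\log\big(1-\epsilon_L(1-e^{-g})\big).
\]
Let $\mathcal A$ be the space of Fourier transforms $\widehat p$ of continuous functions $p$ with $\|\widehat p\|=\sup_x(1+|x|)^{d+1}|p(x)|<\infty$. This is a Banach space, and $\|uu'\|\leq C\|u\|\,\|u'\|$. It contains $g$, and hence $1-e^{-g}$. All derivatives of $\phi^0$ decay exponentially, so $\epsilon_L\to0$ uniformly with all derivatives. Since its support is fixed, $\epsilon_L\to0$ in $\mathcal A$. The logarithmic series then gives $u_L\to0$ in $\mathcal A$.

By the lower bound on $r$, for large $L$ we have $g+u_L=\widehat{r_L}$ with $r_L\geq0$. This function is supported inside $(-L,L)^d$, so its periodic extension has the summable Fourier coefficients $h^dr_L(hk)\geq0$. Thus $\Phi_L$ is the product of $P_L^0/P_L^0(0)$ and a compound Poisson ch.f. By (i), it is i.d.
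\end{pr}

\begin{cor}\label{ineq}
Let $f$ be an even l.d.\ density, real analytic near the origin, with $k_j,\lambda_j$ as in Theorem {\rm\ref{main}}.

\noindent{\rm (i)} $f$ is not entire. If $d\geq2$, it is not spherically or elliptically symmetric.

\noindent{\rm (ii)} $\mathrm E(u\cdot X)^2\geq\sum_j\lambda_j^2(u\cdot k_j)^2$ for all $u\in\R^d$.

\noindent{\rm (iii)} $f(0)\operatorname{vol}\Pi(f)\leq1$, with equality if and only if $X\stackrel{d}{=}\sum_j\lambda_jS_jk_j$.
\end{cor}
\begin{pr}{Proof}
By (\ref{box}), $\Pi(f)$ is bounded, and it is not an ellipsoid if $d\geq2$. This gives (i), and (ii) follows from (\ref{fact}). For (iii), note that $\operatorname{vol}\Pi(f)=\prod_j2\lambda_j$ and $f(0)=(2\pi)^{-d}\int\phi$. Now integrate the inequality $\phi(t)\leq\prod_j1/\cosh(\lambda_jk_j\cdot t)$, which is an identity only for $Y=0$.
\end{pr}

We now turn to question (B). Let $Z_1,\ldots,Z_d$ be independent standard Cauchy variables. The discretization of $\sum_j\lambda_jZ_jk_j$ has independent Cauchy-Cacoullos coordinates in the basis $k_1,\ldots,k_d$, with parameters $\lambda_j/h$. By \cite{Pap}, this law and all its convolution powers are l.d.

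\begin{cor}\label{cauchy}
Let $f$ be as in Theorem {\rm\ref{main}}, and suppose that $f^{*n}$ is l.d.\ for infinitely many $n$. Then
\[
X\stackrel{d}{=}\lambda_1Z_1k_1+\cdots+\lambda_dZ_dk_d+Y',
\]
with $Y'$ symmetric, i.d.\ and independent of the $Z_j$. Moreover, $f(0)\operatorname{vol}\Pi(f)\leq(2/\pi)^d$, with equality if and only if $Y'=0$.
\end{cor}
\begin{pr}{Proof}
The density $f^{*n}$ is even and analytic, and its exponent is $n\psi$. By Theorem \ref{main}, $\psi(t)-n^{-1}\sum_j\log\cosh(n\lambda_jk_j\cdot t)$ is an exponent for infinitely many $n$. So is its limit, $\psi(t)-\sum_j\lambda_j|k_j\cdot t|$. The inequality follows as in Corollary \ref{ineq}(iii).
\end{pr}

\begin{rem}\rm
A symmetric stable density of index $\alpha\geq1$ is analytic, and its exponent is homogeneous of degree $\alpha$. By Theorem \ref{main}(i), it is l.d.\ only if it is the density of some $\sum_j\lambda_jZ_jk_j$. For the spherical Cauchy law with $d\geq2$, {\it no} sufficiently fine discretization is i.d. Otherwise, (\ref{trop}) would make $D_1$ an exponent for $N(t)=|t|$, contrary to Theorem \ref{torus}. Thus the p.m.f.\ proportional to $(\lambda^2+|k|^2)^{-(d+1)/2}$ on $\Z^d$, $d\geq2$, is not i.d.\ for large $\lambda$.
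\end{rem}

\begin{rem}\rm
For $d=1$, Theorem \ref{main} gives the simple necessary condition $\phi(t)\cosh(\lambda_1t)\leq1$. It fails for the logistic law, where $\phi(t)=\pi t/\sinh(\pi t)$. It also fails for Student laws with $p>1$ degrees of freedom, where $\phi(t)\sim c|t|^{(p-1)/2}e^{-\lambda_1|t|}$. Both kinds of law are i.d.\ (see \cite{SvH}, \cite{Gro}), but neither is l.d.
\end{rem}

\begin{rem}\rm
Analyticity cannot be weakened to infinite differentiability. The symmetric stable density on $\R$ with $\psi(t)=|t|^\alpha$, $\alpha<1$, is smooth and admissible. Its $P_L$ is a sum of log-convex functions on $[0,2L]$, hence log-convex there, so the criterion used in \cite{Pap} shows that the density is l.d. It has no hyperbolic secant factor, since $\psi(t)=o(|t|)$. We do not know whether Theorem \ref{asym} extends to nonsymmetric densities with $d\geq2$.
\end{rem}

\end{document}
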